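# A short proof of a corrected graphical Ekeland's variational principle with a generalized $w$-distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of the graphical Ekeland's variational principle of Chaipunya, Chuensupantharat and Sanguansuttigul. The printed statement is false, as two examples show. Our form assumes that the perturbed inequality has a solution at the starting point and that descending sequences of finite length for the generalized distance $p$ are Cauchy. In return, it needs neither acyclicity nor the third axiom of a generalized $w$-distance. The correction is sharp: for a given graph, metric and $p$, the printed statement is true exactly when $p$ vanishes on the diagonal and the Cauchy condition holds. We also prove the accompanying existence theorem for quasi-equilibrium problems directly, under a triangle inequality at the reference point that cannot be omitted.

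*Key words and phrases.* Ekeland's variational principle, graphical structure, generalized $w$-distance, quasi-equilibrium problem.

## 1. Introduction

Ekeland's variational principle (EVP) [7, 8] says that a lower semicontinuous function bounded below on a complete metric space has a strict minimizer after a small perturbation by the metric. One line of generalization replaces the metric in the perturbation by a weaker distance, as in the work of Kada, Suzuki and Takahashi [10] and of Lin and Du [12]. Another restricts the competing points to the neighbors in a directed graph. This was done by Alfuraidan and Khamsi [1] and continued in [2], with a version for preorders in [5].

Chaipunya, Chuensupantharat and Sanguansuttigul [4] combined the two lines. Their main result, [4, Theorem 3.1], is a graphical EVP perturbed by a generalized $w$-distance $p$. It cannot be proved as printed, because it is false. Its proof asserts that the starting point $\widetilde x$ belongs to its own section, which requires $p(\widetilde x,\widetilde x)=0$. It also asserts that an estimate in terms of $p$ makes a sequence Cauchy in the metric $d$. Neither assertion follows from the hypotheses, and each failure leads to a counterexample.

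In this paper, we prove the principle for every triple of graph, metric and generalized $w$-distance for which the printed statement is true. Theorem 3.1 assumes a nonempty starting section and a Cauchy condition called $(wC)$. Theorem 3.3 shows that no valid triple is lost.

The proofs in [4], [5, Proposition 2.11] and [13, Theorem 2.1] choose each new point by nearly minimizing the objective over a section. They must then compare the infima over successive sections with the values along the sequence, and use a separation property to pass from equal values to equal points. We instead move at least half as far as possible in the metric $d$, truncated at $1$. The comparison and the separation argument both disappear, and the strict inequality follows in one line.

Taking nearly longest steps is an idea of Dancs, Hegedűs and Medvegyev [6]. It is also used, with steps measured by a premetric that separates points, in [9] and [11, Example 5.5]. We claim no novelty for this idea, and no improvement on the classical proofs when $p=d$ and there is no graph constraint. Our point is that, once $(wC)$ is present, measuring the descent by $p$ and the steps by $d$ removes the need for any separation property of $p$.

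Finally, we give a direct proof of the main existence theorem for quasi-equilibrium problems, [4, Theorem 4.4], with one tacit assumption made explicit.

## 2. Preliminaries

We follow the terminology of [4]. Let $G=(V(G),E(G))$ be a directed graph with a metric $d$ on $V(G)$, and write
$$K(x):=\{y\in V(G)\mid (y,x)\in E(G)\}.$$
The graph is *reflexive* if $x\in K(x)$ for all $x$, and *transitive* if $y\in K(x)$ implies $K(y)\subseteq K(x)$. Loops are disregarded when a reflexive graph is called acyclic.

Call a sequence $(x_n)_{n\ge0}$ *descending* if $x_{n+1}\in K(x_n)$ for all $n$. The metric is *$G$-complete* if descending Cauchy sequences converge. A function $\varphi:V(G)\to\mathbb R$ is *$G$-lsca* on a set $C$ if $\varphi(x)\le\lim_n\varphi(x_n)$ whenever a descending sequence in $C$ converges to $x\in C$ and $(\varphi(x_n))$ is nonincreasing. Every lower semicontinuous function is $G$-lsca.

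The *(OSC) property* consists of two requirements on each descending sequence $(x_n)$ with a limit $x$:

- (OSC1) $x\in K(x_n)$ for all $n$;
- (OSC2) $\bigcap_n K(x_n)\subseteq K(x)$.

The following observation is known; see [5, Remark 2.5].

**Proposition 2.1.** *A reflexive graph satisfying* (OSC1) *is transitive.*

*Proof.* If $y\in K(x)$ and $z\in K(y)$, the sequence $x,x,y,z,z,\dots$ is descending and converges to $z$. Hence $z\in K(x)$. □

In such a graph, $K(u)$ contains the limits of its convergent descending sequences. Thus the $G$-sequential closedness of $K(u)$, assumed in [4, Theorem 3.1], is automatic.

## 3. Ekeland's variational principle

We first list the conditions on the distance, then prove the principle in its strong and weak forms. The section ends by showing that the correction is necessary.

**Definition 3.1.** For a function $p:V(G)\times V(G)\to[0,\infty)$, consider the following conditions.

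- $(w1)$ $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$.
- $(w2)$ If $y_n\to y$ and $p(x,y_n)\le\tau$ for all $n$, then $p(x,y)\le\tau$.
- $(w3)$ If $p(x_n,y_n)\to0$ and $p(x_n,z)\to0$, then $y_n\to z$.
- $(wC)$ Every descending sequence with $\sum_n p(x_n,x_{n+1})<\infty$ is $d$-Cauchy.

A *generalized $w$-distance* [4] is a function satisfying $(w1)$, $(w2)$ and $(w3)$.

Conditions like $(wC)$ appear in [9, 15]. It holds for $p=d$ and for the distances of [10] and [12]. To see this, let $t_n:=\sum_{k\ge n}p(x_k,x_{k+1})\to0$, so that $p(x_n,x_m)\le t_n$ for $m>n$ by $(w1)$.

- In [10], each $\eta>0$ has a $\delta>0$ such that $p(a,b),p(a,c)\le\delta$ implies $d(b,c)\le\eta$. Take $a=x_n$ with $t_n\le\delta$.
- In [12], the conditions $\sup_{m>n}p(x_n,x_m)\to0$ and $p(x_n,y_n)\to0$ imply $d(x_n,y_n)\to0$. Take $y_n=x_{m_n}$ with arbitrary $m_n>n$.

Given $\varphi:V(G)\to\mathbb R$ and $\varepsilon>0$, the *section* at $x$ is
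$$S(x):=\{y\in K(x)\mid \varphi(y)+\varepsilon p(x,y)\le\varphi(x)\}.$$

**Theorem 3.1** (Corrected EVP: Strong form). *Let $G$ be a reflexive graph with a $G$-complete metric $d$ satisfying* (OSC1)*, and let $p$ satisfy $(w1)$, $(w2)$ and $(wC)$. Let $u\in V(G)$, and let $\varphi:V(G)\to\mathbb R$ be $G$-lsca and bounded below on $K(u)$. Let $r,\varepsilon>0$ and $\widetilde x\in K(u)$ satisfy*
$$\varphi(\widetilde x)<\inf_{K(u)}\varphi+r\varepsilon.$$
*Assume that $S(\widetilde x)\neq\emptyset$, as is the case when $p(\widetilde x,\widetilde x)=0$. Then there is $z\in K(\widetilde x)$ such that*

- (i) $p(\widetilde x,z)\le r$,
- (ii) $\varphi(z)+\varepsilon p(\widetilde x,z)\le\varphi(\widetilde x)$,
- (iii) $\varphi(x)+\varepsilon p(z,x)>\varphi(z)$ *for all $x\in K(z)\setminus\{z\}$.*

*Proof.* It suffices to find $z\in S(\widetilde x)$ with $S(z)\subseteq\{z\}$. These two properties are (ii) and (iii), and (ii) gives $\varepsilon p(\widetilde x,z)\le\varphi(\widetilde x)-\inf_{K(u)}\varphi<r\varepsilon$. In particular, we may assume that no point of $S(\widetilde x)$ has an empty section. By $(w1)$ and the transitivity of $G$,
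$$y\in S(x)\implies S(y)\subseteq S(x).\tag{3.1}$$

Put $\rho:=\min\{d,1\}$ and $x_0:=\widetilde x$. Since $\rho$ is bounded, we can successively choose $x_{n+1}\in S(x_n)$ with
$$\rho(x_n,y)\le2\rho(x_n,x_{n+1})\qquad(\forall y\in S(x_n)).\tag{3.2}$$
The sequence descends in $K(u)$, and $0\le\varepsilon p(x_n,x_{n+1})\le\varphi(x_n)-\varphi(x_{n+1})$. These bounds telescope to a finite sum, so $(x_n)$ converges to some $z$ by $(wC)$ and $G$-completeness.

By (OSC1), $z\in K(x_n)\subseteq K(u)$ for all $n$. As $\varphi$ is $G$-lsca, $\varphi(z)\le\varphi(x_m)$ for all $m$. For $m>n$, (3.1) therefore gives
$$\varepsilon p(x_n,x_m)\le\varphi(x_n)-\varphi(x_m)\le\varphi(x_n)-\varphi(z),$$
and $(w2)$ yields $z\in S(x_n)$ for every $n\ge 0$.

Thus $z\in S(\widetilde x)$. Any $y\in S(z)$ lies in every $S(x_n)$ by (3.1), so letting $n\to\infty$ in (3.2) gives $y=z$. □

The proof uses neither $(w3)$, nor (OSC2), nor acyclicity. It even allows $p\equiv0$ and $\varphi\equiv0$, provided that all descending sequences converge. In that case it finds a vertex with $K(z)=\{z\}$, although the values of $\varphi$ and $p$ give no guidance on where to move.

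**Theorem 3.2** (Corrected EVP: Weak form). *Let $G,d,p,u,\varphi$ be as in Theorem 3.1. For every $\varepsilon>0$ and every $\widetilde x\in K(u)$ with $S(\widetilde x)\ne\emptyset$, some $z\in K(\widetilde x)$ satisfies* (ii) *and* (iii)*.*

*Proof.* Apply Theorem 3.1 with $r$ sufficiently large. □

We now compare this with the printed statement. In [4, Theorem 3.1], the graph is reflexive and acyclic, $d$ is $G$-complete, (OSC) holds, and $p$ is a generalized $w$-distance. The following is then asserted.

> **(E)** Whenever $\varphi$ is $G$-lsca and bounded below on $K(u)$, and $r,\varepsilon>0$ and $\widetilde x\in K(u)$ satisfy $\varphi(\widetilde x)<\inf_{K(u)}\varphi+r\varepsilon$, some $z\in K(\widetilde x)$ satisfies (i), (ii) and (iii).

Both examples below meet all these hypotheses and violate (E).

**Example 3.1.** Let $G$ consist of one vertex $a$ with a loop, and let $p(a,a)=1$. Then $(w1)$ and $(w2)$ hold, and $(w3)$ is vacuous. Conclusion (ii) reads $\varphi(a)+\varepsilon\le\varphi(a)$, which is false.

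**Example 3.2.** Let $V(G)=\{1,2,\dots\}$ and define
$$K(n):=\{m\mid m\ge n\},\qquad d(m,n):=|m-n|,\qquad p(m,n):=\Big|\frac1m-\frac1n\Big|,\qquad\varphi(n):=\frac2n.$$
The graph is reflexive and acyclic. Every $d$-Cauchy sequence is eventually constant, so $d$ is complete, $\varphi$ is continuous, and (OSC) and $(w2)$ hold. The function $p$ is a metric, so $(w1)$ holds. If $p(x_n,y_n)\to0$ and $p(x_n,z)\to0$, then $1/y_n\to1/z$, so $y_n=z$ eventually. This verifies $(w3)$.

Take $u=\widetilde x=1$, $\varepsilon=1$ and $r=3$. For every vertex $z$,
$$\varphi(z+1)+p(z,z+1)=\frac1{z+1}+\frac1z<\varphi(z).$$
Hence (iii) fails at every vertex, even though $p$ vanishes on the diagonal.

These are the only two kinds of obstruction. The next result is in the spirit of the characterizations of completeness by Weston [16] and Sullivan [14]; see also [2, 5, 9]. It is not needed for Theorem 3.1.

**Theorem 3.3.** *Let $G$ be a reflexive graph with a $G$-complete metric $d$ satisfying* (OSC1)*, and let $p$ be a generalized $w$-distance. Then* (E) *holds if and only if $p$ satisfies $(wC)$ and $p(x,x)=0$ for all $x\in V(G)$.*

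*Proof.* Sufficiency follows from Theorem 3.1. Conversely, assume (E).

Given a vertex $a$, let $\varphi$ equal $0$ at $a$ and $1$ elsewhere. This function is lower semicontinuous. With $u=\widetilde x=a$ and $r=\varepsilon=1$, conclusion (ii) forces $z=a$ and $p(a,a)=0$.

Suppose next that $(x_n)$ is descending and not Cauchy, while $t_n:=\sum_{k\ge n}p(x_k,x_{k+1})$ is finite. If a subsequence converged to a point $y$, then $(w1)$ and $(w2)$ would give $p(x_n,y)\le t_n\to0$. Since also $p(x_n,x_{n+1})\to0$, condition $(w3)$ would give $x_{n+1}\to y$, a contradiction. So no subsequence converges. It follows that every subset of $A:=\{x_n\mid n\ge0\}$ is closed, and that each $x\in A$ has a last index $n(x)$ in the sequence.

Define $\varphi(x):=t_{n(x)}$ on $A$ and $\varphi:=t_0+1$ elsewhere. Each sublevel set is either a subset of $A$ or the whole space, so $\varphi$ is lower semicontinuous. Apply (E) with $u=\widetilde x=x_0$, $\varepsilon=1$ and $r=t_0+1$. By (ii), the resulting point $z$ lies in $A$. For $n:=n(z)$, we have $x_{n+1}\in K(z)\setminus\{z\}$ and
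$$\varphi(x_{n+1})+p(z,x_{n+1})\le t_{n+1}+p(x_n,x_{n+1})=t_n=\varphi(z).$$
This contradicts (iii). □

The assumption $S(\widetilde x)\neq\emptyset$, which also appears in [13, Theorem 2.1], is necessary even for an individual function $\varphi$. Indeed, (ii) says that $z\in S(\widetilde x)$.

## 4. Quasi-equilibrium problems

For $\Phi:V(G)\times V(G)\to\mathbb R$, the problem $QEP(\Phi,K)$ asks for a point $z\in K(z)$ with $\Phi(z,y)\ge0$ for all $y\in K(z)$. The existence theorem [4, Theorem 4.4] is proved there by applying the EVP infinitely many times. A single sequence suffices, by the argument of Brézis and Browder [3].

**Definition 4.2** ([4]). A *convergence class* $\mathcal C$ assigns limits to certain sequences, in such a way that every limit of a sequence is a limit of its subsequences. A set $C$ is *$G$-$\mathcal C$-compact* if each descending sequence in $C$ has a subsequence with a $\mathcal C$-limit in $C$. The notion of a *$G$-$\mathcal C$-lsca* function is obtained from that of a $G$-lsca function by using $\mathcal C$-limits.

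**Theorem 4.4.** *Let $G$ be reflexive and transitive, and let $\mathcal C$ be a convergence class such that* (OSC1) *holds for $\mathcal C$-limits. Suppose that $\Phi$ and two vertices $q,v$ satisfy the following:*

- (a) $\Phi(v,y)\le\Phi(v,x)+\Phi(x,y)$ *for all $x,y\in K(q)$;*
- (b) $\Phi(v,\cdot)$ *is $G$-$\mathcal C$-lsca and bounded below on $K(q)$;*
- (c) $K(q)$ *is $G$-$\mathcal C$-compact.*

*Then $QEP(\Phi,K)$ has a solution in $K(q)$.*

*Proof.* Put $\varphi:=\Phi(v,\cdot)$ and $x_0:=q$. Since $x_n\in K(x_n)$, we can successively choose $x_{n+1}\in K(x_n)$ with
$$\varphi(x_{n+1})\le\min\Big\{\varphi(x_n),\ \inf_{K(x_n)}\varphi+2^{-n}\Big\}.$$
By (c), a subsequence has a $\mathcal C$-limit $z\in K(q)$. This subsequence is descending by transitivity. Hence (OSC1), transitivity and (b) give $z\in K(x_n)$ and $\varphi(z)\le\varphi(x_n)$ for all $n$.

If $y\in K(z)$, then $y\in K(x_n)$, so $\varphi(z)\le\varphi(x_{n+1})\le\varphi(y)+2^{-n}$ for all $n$. By (a), $\Phi(z,y)\ge\varphi(y)-\varphi(z)\ge0$. □

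No metric, completeness or boundedness of $K(q)$ is involved. In [4, Theorem 4.4], the triangle inequality for $\Phi$ is assumed on a set $X=K(u)$ containing $q$. When $v\in X$, that theorem follows from ours and Proposition 2.1. Its printed statement allows any $v\in V(G)$, but the argument for it uses (a). The next example shows that (a) cannot be omitted.

**Example 4.3.** Let $V(G)$ be the set $\omega_1$ of countable ordinals with the discrete metric, and put $K(\alpha):=\{\beta\mid\beta\ge\alpha\}$. Let $\mathcal C$ be convergence in the order topology, which is weaker than metric convergence. The graph is reflexive and acyclic, the metric is complete and bounded, and (OSC) holds. Every descending sequence $\mathcal C$-converges to its supremum. Thus (OSC1) holds for $\mathcal C$-limits, and each $K(\alpha)$ is $G$-$\mathcal C$-compact.

Put $f(\lambda+n):=-n$, where $\lambda$ is zero or a limit ordinal and $n$ is finite. Define
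$$\Phi(0,\beta):=-1,\qquad \Phi(\alpha,\beta):=f(\beta)-f(\alpha)\quad(\alpha\ge1).$$
With $v=0$ and $u=q=1$, the triangle inequality holds on $K(u)$ and $\Phi(v,\cdot)$ is constant. All printed hypotheses of [4, Theorem 4.4] are met. Yet $\Phi(\alpha,\alpha+1)=-1$ for every $\alpha$, so there is no solution.

## Concluding remarks

The graphical EVP of [4] is valid precisely when the generalized $w$-distance vanishes on the diagonal and satisfies $(wC)$. Under these conditions, it follows from the selection rule (3.2) and one passage to the limit. The third axiom of a generalized $w$-distance plays no part in that proof and is used only for the converse.

## References

[1] Alfuraidan, M. R.; Khamsi, M. A. Ekeland variational principle on weighted graphs. *Proc. Amer. Math. Soc.* **147** (2019), no. 12, 5313–5321.

[2] Ali, B.; Cobzaş, Ş.; Mabula, M. D. Ekeland variational principle and some of its equivalents on a weighted graph, completeness and the OSC property. *Axioms* **12** (2023), 247.

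[3] Brézis, H.; Browder, F. E. A general principle on ordered sets in nonlinear functional analysis. *Adv. Math.* **21** (1976), no. 3, 355–364.

[4] Chaipunya, P.; Chuensupantharat, N.; Sanguansuttigul, P. Graphical Ekeland's variational principle with a generalized $w$-distance and a new approach to quasi-equilibrium problems. *Carpathian J. Math.* **39** (2023), no. 1, 95–107.

[5] Cobzaş, S. Ekeland, Takahashi and Caristi principles in preordered quasi-metric spaces. arXiv:2112.12860.

[6] Dancs, S.; Hegedűs, M.; Medvegyev, P. A general ordering and fixed-point principle in complete metric space. *Acta Sci. Math. (Szeged)* **46** (1983), 381–388.

[7] Ekeland, I. On the variational principle. *J. Math. Anal. Appl.* **47** (1974), 324–353.

[8] Ekeland, I. Nonconvex minimization problems. *Bull. Amer. Math. Soc. (N.S.)* **1** (1979), 443–474.

[9] Ivanov, M.; Kamburova, D.; Zlateva, N. On Long Orbit Empty Value (LOEV) principle. arXiv:2407.07189.

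[10] Kada, O.; Suzuki, T.; Takahashi, W. Nonconvex minimization theorems and fixed point theorems in complete metric spaces. *Math. Japon.* **44** (1996), no. 2, 381–391.

[11] Kamburova, D. Fixed point theorems for set-valued maps with contractive orbits. arXiv:2601.17380.

[12] Lin, L. J.; Du, W. S. Ekeland's variational principle, minimax theorems and existence of nonconvex equilibria in complete metric spaces. *J. Math. Anal. Appl.* **323** (2006), no. 1, 360–370.

[13] Qiu, J. H. A pre-order principle and set-valued Ekeland variational principle. arXiv:1311.4951.

[14] Sullivan, F. A characterization of complete metric spaces. *Proc. Amer. Math. Soc.* **83** (1981), 345–346.

[15] Turinici, M. Variational statements on KST-metric structures. *An. Şt. Univ. Ovidius Constanţa* **17** (2009), no. 1, 231–246.

[16] Weston, J. D. A characterization of metric completeness. *Proc. Amer. Math. Soc.* **64** (1977), 186–188.
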